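# Lazy Musec: Linear-Time Spectral Clipping and the Tight Gradient–Rank Trade-off for Muon-type Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon-type optimizers transform the whole spectrum of a momentum matrix at every step. Musec, a recent variant, clips the singular values and writes the result back into the momentum state. We show that this feedback makes almost all of the spectral computation unnecessary, and we determine how much of it is needed. Our algorithm, Lazy Musec, is heavy-ball momentum with an occasional rank-one clip. For nonconvex nonsmooth stochastic objectives on matrices with $r$ rows, it finds a $(\delta,\epsilon)$-stationary point in the spectral geometry with the optimal $O(r\delta^{-1}\epsilon^{-3})$ gradients. For small $\epsilon$, its amortized cost per step is linear in the number of entries. We then consider all methods that combine $N$ stochastic gradients with $K$ rank-one corrections, and find their exact trade-off up to universal constants. Between the optimal rate and the rate of momentum SGD, which is worse by a factor $\sqrt r$, it is $NK\asymp r^2\delta^{-2}\epsilon^{-4}$. Lazy Musec attains the whole curve as its clipping threshold varies.

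## 1 Introduction

Muon (Jordan et al., 2024) replaces the momentum matrix by an approximation of its polar factor. Liu, Wang and Luo (2026) proposed Musec, which instead clips the singular values at a threshold. Musec keeps the clipped matrix as its next momentum state. This distinguishes it from SPECTRA (X. Jiang et al., 2026), which clips only the update.

Musec, Pion and Leon (R. Jiang et al., 2026), and Muon with finitely many Newton–Schulz steps (Li and Tsuchiya, 2026) all have guarantees for nonconvex nonsmooth objectives. Each applies a full matrix function after every gradient. For $r\times n$ weights with $r\le n$, this takes order $r^2n$ operations with ordinary matrix multiplication, whereas a step of SGD takes $rn$. On smooth problems, large batches can spread this cost. On nonsmooth problems, batching removes noise but does not control how the gradient varies between nearby points.

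We ask how much spectral computation these guarantees require. Our starting point is that a direction clipped in the *state* stays small until new gradients rebuild it. Apart from a second-order term, rebuilding it requires the loss to decrease. The total decrease of the loss therefore limits the number of clips.

Let $\Delta$ bound the initial suboptimality and $L^2$ the second moment of the gradients. Put

$$
N_*=\frac{r\Delta L^2}{\delta\epsilon^3},\qquad K_*=\frac{r\Delta}{\delta\epsilon}.
$$

Our contributions are as follows.

- **The optimal rate in linear time.** Lazy Musec finds a spectral $(\delta,\epsilon)$-stationary point with $O(N_*)$ gradients and $O(K_*)$ rank-one clips in expectation. This is the rank of one orthogonalization for each decrease of the loss by $\delta\epsilon$. If $\epsilon\le L/\log(2r)$, the amortized cost is $O(rn)$ per step. Weak convexity is not needed.
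- **The complete trade-off.** Among methods that move in the span of their gradients and $K$ freely chosen rank-one corrections, the optimal number of gradients for small $\epsilon$ is
$$
N(K)=\Theta\Big(N_*\cdot\min\big\{\sqrt r,\ \max\{1,\ K_*/K\}\big\}\Big).
$$
Thus Lazy Musec is optimal in both resources. More than $K_*$ corrections bring no further gain in order, and fewer than $K_*/\sqrt r$ bring no gain in order over momentum SGD.

**Closest work.** R. Jiang et al. (2026) and Li and Tsuchiya (2026) obtain the $\delta^{-1}\epsilon^{-3}$ rate under a closely related spectral criterion, using a full-rank transformation at every step. Transforming all of $N_*$ steps has total rank $rN_*$, which exceeds $K_*$ by the factor $rL^2/\epsilon^2$. Hübler et al. (2026) and Zhang and Lin (2026) prove dimension-dependent lower bounds for smooth problems with unlimited computation. Our endpoint $N\gtrsim N_*$ is a nonsmooth counterpart of theirs. Tao et al. (2026) separate Muon from SGD on smooth problems. We know of no earlier lower bound that depends on the total rank an optimizer uses.

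**Paper Organization.** Section 2 discusses related work and Section 3 fixes the model. Section 4 gives the algorithm and the two main theorems. Section 5 bounds the arithmetic cost, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

**Matrix-Aware Optimizers.** Several methods reduce the rank of the spectral operation. Dion (Ahn et al., 2025) orthonormalizes a low-rank approximation and uses the momentum buffer for error feedback. Huang et al. (2026) shrink a fixed fraction of the leading singular values by power iteration, leaving the momentum state unchanged. Yi (2026) observes that clipping is a low-rank correction when few singular values exceed the threshold. In online learning, Mhammedi (2022) and Garber and Kretzu (2022) replace projections by membership or separation oracles. Our count of clips resembles Garber and Kretzu's count of separation steps, but is charged to the decrease of the objective.

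**Nonconvex Nonsmooth Optimization.** Zhang et al. (2020) gave dimension-free rates for Goldstein stationarity, and Cutkosky et al. (2023) obtained the optimal stochastic rate. We use their device of querying a random point on each step. Muon with the exact polar factor can fail even on convex Lipschitz functions (Parshakova et al., 2026). Our lower bound borrows zero-chains, and a sign trick that keeps them monotone, from Carmon et al. (2020). It borrows the Bernoulli oracle from Arjevani et al. (2023). The new ingredient is a chain with many spectral scales whose reachable subspaces survive low-rank corrections.

## 3 Preliminaries and Background

### 3.1 Notations

We work in $\mathbb R^{r\times n}$ with $r\le n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm of a vector is $\|\cdot\|$, and $\partial f$ is the Clarke subdifferential. Constants in $O$ and $\Theta$ are universal.

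### 3.2 Problem Formulation

**Assumption 3.1.** The function $f$ is locally Lipschitz and $f(W_0)-\inf f\le\Delta$. The oracle satisfies $H(W):=\mathbb E\,G(W;\xi)\in\partial f(W)$ and $\mathbb E\|G(W;\xi)\|_F^2\le L^2$. For all $V,W$,

$$
f(V)-f(W)=\int_0^1\langle H(W+s(V-W)),V-W\rangle\,ds. \tag{1}
$$

Condition (1) follows Cutkosky et al. (2023). It holds automatically if $f$ is differentiable or weakly convex, and also if $f$ is semialgebraic (Bolte and Pauwels, 2021).

**Definition 3.2.** A point $W$ is *spectral $(\delta,\epsilon)$-stationary* if $\operatorname{conv}\bigcup_{\|V-W\|_2\le\delta}\partial f(V)$ contains a matrix of nuclear norm at most $\epsilon$.

Liu, Wang and Luo use the Frobenius norm in both places. That criterion is met by Euclidean methods at a rate independent of $r$ (Cutkosky et al., 2023), so it cannot measure the value of spectral operations. A spectral $(\delta/\sqrt r,\epsilon)$-stationary point is $(\delta,\epsilon)$-stationary in their sense.

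We write

$$
T_*=rL^2/\epsilon^2,\qquad S=\Delta/(\delta\epsilon),
$$

so that $N_*=ST_*$ and $K_*=rS$. We assume $T_*\ge1$, since otherwise every point is stationary. We also assume $S\ge1$, by increasing $\Delta$ if necessary.

### 3.3 Span Methods with Corrections

**Definition 3.3.** A *span method* maintains a linear space $\mathcal L$ of matrices, initially $\{0\}$. It makes two kinds of moves, chosen adaptively and possibly at random.

- A *query* calls the oracle at a point of $W_0+\mathcal L$ and adds the answer to $\mathcal L$.
- A *correction* adds a rank-one matrix to $\mathcal L$. This matrix must vanish on each column on which all previous answers vanish.

The output is a point of $W_0+\mathcal L$.

The condition on columns is the usual zero-respecting condition. The computation used to choose coefficients and corrections is unrestricted. SGD with any form of linear momentum or scalar normalization makes no corrections. Modifying $k$ nonzero singular values of the momentum takes $k$ corrections. Muon, Musec and Shampoo take at most $r$ per step.

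## 4 Methodology

### 4.1 The Algorithm

Let $\mathrm{Top}(M)$ be a routine that uses fresh randomness and returns a unit vector $u\in\mathbb R^r$ with

$$
\mathbb P\big(\|M^\top u\|\ge\tfrac12\|M\|_2\big)\ge1-\tfrac1{4r}. \tag{2}
$$

Section 5 implements it by power iteration.

**Algorithm 1 (Lazy Musec).** Input: $W_0$, $\eta,D>0$, $\beta\in(0,1]$, and integers $q,T,N$. Set $M_0=0$. For $t=0,\dots,N-1$:

1. Set $W_{t+1}=W_t-\eta M_t$.
2. Draw $s_t$ uniformly from $[0,1]$. Set $V_t=W_t-s_t\eta M_t$ and $G_t=G(V_t;\xi_t)$.
3. Set $M=(1-\beta)M_t+\beta G_t$.
4. If $q$ divides $t+1$, run the following loop. Compute $u=\mathrm{Top}(M)$ and $\sigma=\|M^\top u\|$. If $\sigma<2D$, exit. Otherwise *clip*,
$$M\leftarrow M-(1-D/\sigma)\,uu^\top M,$$
and repeat.
5. Set $M_{t+1}=M$.

Return $W_\tau$, where $\tau$ is uniform on $\{0,\dots,N-T\}$.

This is a span method with one correction per clip. The vector $u$ need not be close to a singular vector.

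### 4.2 Convergence Analysis

Let $C_t$ be the total matrix removed in Step 4 at iteration $t$. Let $E_t$ be the resulting decrease of $\|M\|_F^2$, and let $K$ be the total number of clips.

**Lemma 4.1.** Under Assumption 3.1, we have $K\le\sum_tE_t/(3D^2)$, $\|C_t\|_*\le E_t/(3D)$, and

$$
\sum_{t=0}^{N-1}\mathbb E E_t+\beta\sum_{t=0}^{N}\mathbb E\|M_t\|_F^2\le\frac{2\beta\Delta}{\eta}+\beta^2L^2N.
$$

Feedback is what makes this lemma possible: the energy removed by a clip leaves the recursion permanently.

**Theorem 4.2 (Upper bound).** Suppose Assumption 3.1 holds. For $J\in[1,\sqrt r]$, choose

$$
T=\lceil88^2T_*\rceil,\quad\beta=\frac1T,\quad D=\frac{JL}{\sqrt{rT}},\quad\eta=\frac{\delta}{128TD},\quad q=\Big\lceil\sqrt{T/r}\Big\rceil,\quad N=\Big\lceil\frac{\Delta T}{\eta L^2}\Big\rceil.
$$

Then the output is spectral $(\delta,\epsilon)$-stationary with probability at least $3/4$, and

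$$
N=O(JN_*),\qquad\mathbb EK\le\frac{rN}{J^2T}=O(K_*/J),\qquad\frac1N\sum_{t<N}\mathbb E\|M_t\|_2\le8D.
$$

For $J=\sqrt r$, the same conclusions hold with Step 4 omitted.

The last inequality shows that Musec's spectral control of the momentum survives on average.

### 4.3 A Matching Lower Bound

**Theorem 4.3 (Lower bound).** There is a universal $c>0$ with the following property. Fix $r,\delta,\Delta,L$, and let $\epsilon$ be sufficiently small in terms of these. For each $J\in[1,\sqrt r]$, there exist $n$, a $C^1$ function on $\mathbb R^{r\times n}$, and an oracle satisfying Assumption 3.1 with $W_0=0$, such that every span method with

$$
N\le cJN_*\ \text{ queries}\qquad\text{and}\qquad K\le cK_*/J\ \text{ corrections}
$$

outputs a spectral $(\delta,\epsilon)$-stationary point with probability at most $1/4$. For $J=1$, no restriction on $K$ is needed.

The hard function is a chain of about $JS$ *sites*. Noise hides each new site for about $T_*$ queries. The gradient at a new site is a multiple of a fixed diagonal matrix with several levels of singular values. A few large values limit the step length, while many small ones carry the nuclear norm. Without corrections the levels can only move together, and the method passes one site at a time. Corrections can separate the levels and skip sites, but each correction skips only $O(J^2/r)$ sites on average.

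**Corollary 4.4.** Let $N(K)$ be the least number of queries with which a span method making at most $K$ corrections succeeds with probability at least $1/2$, for every $n\ge r$ and every instance satisfying Assumption 3.1. For sufficiently small $\epsilon$ and all $K\ge0$,

$$
N(K)=\Theta\Big(N_*\min\big\{\sqrt r,\max\{1,K_*/K\}\big\}\Big).
$$

*Proof.* Let $CK_*/J$ be the bound on the expected number of clips in Theorem 4.2, and put $J=\max\{1,8CK_*/K\}$. If $J\le\sqrt r$, run Algorithm 1 and abort rather than exceed $K$ clips. By Markov's inequality, this adds at most $1/8$ to the failure probability. If $J>\sqrt r$, use the version without Step 4.

For the lower bound, apply Theorem 4.3 with $J=\min\{\sqrt r,cK_*/K\}$ if this is at least one, and with $J=1$ otherwise. ∎

## 5 A Practical Implementation

The following is a standard bound for the power method; see Kuczyński and Woźniakowski (1992).

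**Lemma 5.1.** Let $h=\lceil\log_2(2r)\rceil$, and let $g\in\mathbb R^r$ be standard Gaussian. For $M\ne0$, the normalization of $(MM^\top)^hg$ satisfies (2).

This vector takes $2h$ matrix–vector products to compute. For $M=0$, any unit vector will do.

**Corollary 5.2.** With $J=1$, the expected arithmetic cost of Algorithm 1, excluding the oracle, is

$$
O\Big(rn\,N_*\Big[1+\Big(\frac\epsilon L+\frac{\epsilon^2}{L^2}\Big)\log(2r)\Big]\Big).
$$

*Proof.* There are at most $N/q+K$ calls to Top. We have $1/q\le\epsilon/L$ and $\mathbb EK\le N\epsilon^2/L^2$. Each call costs $O(rn\log(2r))$. Each clip, and the remainder of each iteration, costs $O(rn)$. ∎

As $\epsilon\to0$, the spectral computation becomes a vanishing fraction of the cost of reading the gradients.

## 6 Conclusion

Feeding the clipped momentum back into the state allows the optimal spectral rate at the per-step cost of momentum SGD. The total rank needed is $\Theta(K_*)$, and reducing it by a factor $J\le\sqrt r$ increases the number of gradients by the same factor.

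The lower bound concerns span methods, wide matrices and small $\epsilon$, and its constants are large. It charges entrywise operations, such as Adam's, by their rank and not by their running time. The upper bound is optimal under a second-moment assumption, but does not adapt to the gradient covariance as Leon's does. We have not tested the algorithm experimentally.

# Appendix

Appendix A analyzes Lazy Musec. Appendix B constructs the hard instance and proves the lower bound.

## A Convergence Analysis

### A.1 Proof of Lemma 4.1

A clip rescales $uu^\top M$ by $D/\sigma$ and leaves $(I-uu^\top)M$ unchanged. It removes a matrix of nuclear norm $\sigma-D$ and reduces $\|M\|_F^2$ by $\sigma^2-D^2$. Since $\sigma\ge2D$,

$$
\sigma^2-D^2\ge\max\{3D^2,\ 3D(\sigma-D),\ \tfrac34\sigma^2\}. \tag{3}
$$

This proves the first two claims and shows that each loop terminates.

Next,

$$
\|M_{t+1}\|_F^2+E_t=(1-\beta)^2\|M_t\|_F^2+2\beta(1-\beta)\langle G_t,M_t\rangle+\beta^2\|G_t\|_F^2.
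$$

By (1), $\eta\,\mathbb E\langle G_t,M_t\rangle=\mathbb E[f(W_t)-f(W_{t+1})]$. Take expectations, sum over $t$, and use $1-(1-\beta)^2\ge\beta$. ∎

### A.2 Proof of Theorem 4.2

**Step 1: Counting.** The parameter choices give $N=\lceil128JST\sqrt{T/T_*}\rceil$. Hence $2T\le N=O(JN_*)$. Since $\Delta/\eta\le\beta L^2N$, Lemma 4.1 yields

$$
\sum_t\mathbb EE_t\le\frac{3L^2N}{T^2},\qquad\sum_t\mathbb E\|M_t\|_F^2\le\frac{3L^2N}{T}. \tag{4}
$$

Therefore $\mathbb EK\le L^2N/(T^2D^2)=rN/(J^2T)$.

**Step 2: The spectral norm.** Call an invocation of Top *large* if $\|M\|_2>4D$. Let $\Sigma$ be the sum of $\|M\|_2^2$ over large invocations. Conditionally on the past, a large invocation has $\sigma\ge\|M\|_2/2>2D$ with probability at least $1-1/(4r)\ge3/4$. In that case it removes energy at least $\frac3{16}\|M\|_2^2$, by (3). Thus $\mathbb E\Sigma\le\frac{64}9\sum_t\mathbb EE_t$.

Put $Y_t=\|M_t\|_2\mathbf 1\{\|M_t\|_2>4D\}$. If $q$ divides $t$ and $Y_t>0$, a loop ended at a large invocation. Each large invocation ends its loop with conditional probability at most $1/(4r)$. Consequently,

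$$
\sum_{q\mid t}\mathbb EY_t^2\le\frac{\mathbb E\Sigma}{4r}\le\frac{16L^2N}{3rT^2}\le\frac{16D^2N}{3T}.
$$

For any $t$, let $t'=q\lfloor t/q\rfloor$. No clip occurs between $M_{t'}$ and $M_t$, so

$$
\mathbb E\|M_t\|_2\le4D+\mathbb EY_{t'}+(q-1)\beta L\le5D+\mathbb EY_{t'}.
$$

By Cauchy–Schwarz and $q\le T$, the average of $\mathbb EY_{t'}$ over $t<N$ is at most $D\sqrt{16q/(3T)}\le3D$. This proves the bound $8D$.

If $J=\sqrt r$ and Step 4 is omitted, (4) directly gives the bound $\sqrt{3L^2/T}=\sqrt3D$.

**Step 3: Stationarity.** Let $\mathcal T=\{\tau,\dots,\tau+T-1\}$. There are at least $N/2$ choices of $\tau$. Hence, for nonnegative numbers $a_t$, each of $a_\tau$, $a_{\tau+T}$ and $T^{-1}\sum_{t\in\mathcal T}a_t$ has mean at most $(2/N)\sum_ta_t$.

Summing $\beta G_t=M_{t+1}-M_t+\beta M_t+C_t$ over $\mathcal T$ gives

$$
\frac1T\sum_{t\in\mathcal T}G_t=M_{\tau+T}-M_\tau+\frac1T\sum_{t\in\mathcal T}M_t+\sum_{t\in\mathcal T}C_t.
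$$

The differences $G_t-H(V_t)$ are martingale differences with second moment at most $L^2$. Using $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$, Lemma 4.1 and (4), we obtain

$$
\mathbb E\Big\|\frac1T\sum_{t\in\mathcal T}H(V_t)\Big\|_*\le(1+3\sqrt6)L\sqrt{\frac rT}+\frac{2L^2}{TD}\le11L\sqrt{\frac rT}\le\frac\epsilon8.
$$

By Step 2,

$$
\mathbb E\max_{t\in\mathcal T}\|V_t-W_\tau\|_2\le\eta\,\mathbb E\sum_{t\in\mathcal T}\|M_t\|_2\le16\eta TD=\frac\delta8.
$$

Two applications of Markov's inequality finish the proof. ∎

### A.3 Proof of Lemma 5.1

Normalize $\|M\|_2=1$ and work in an eigenbasis of $MM^\top$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. Put $\mu_k=\sum_i\lambda_i^kg_i^2$. The ratios $\mu_{k+1}/\mu_k$ are nondecreasing by Cauchy–Schwarz, so

$$
\|M^\top u\|^2=\mu_{2h+1}/\mu_{2h}\ge(\mu_{2h}/\mu_0)^{1/(2h)}\ge(g_1^2/\|g\|^2)^{1/(2h)}.
$$

Failure therefore implies $|g_1|<a\|g\|$, where $a=4^{-h}\le1/(4r^2)$. Conditioning on the other coordinates bounds this probability by $\sqrt{2/\pi}\,a\sqrt r/\sqrt{1-a^2}\le1/(4r)$. ∎

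## B Proof of Theorem 4.3

### B.1 Parameters

Set $B=2^{11}$ and $Q=2^{12}$. Let $p\ge0$ be the largest integer with $B^p\le J/2$, taking $p=0$ if there is none. Then $J/(2B)\le B^p\le J$. Put $k_0=\lceil r/(4B^{2p})\rceil$. For the *levels* $\ell=0,\dots,p$, define

$$
d_\ell=B^{\ell-p},\qquad\theta_\ell=2^{-6\ell-12},\qquad b_\ell=2^{13\ell-14}k_0,
$$

$$
(k_\ell,s_\ell)=(2^{19\ell}k_0,\,2^\ell)\quad(\ell<p),\qquad(k_p,s_p)=(2^{22p}k_0,\,1).
$$

We have $k_p\ge r/4$ and $\sum_\ell k_\ell\le r$. For $p\ge1$, the latter follows from $B^{2p}\le r/4$, which gives $\sum_\ell k_\ell\le2k_p\le r$.

The weights

$$
w_\ell=\frac{k_\ell s_\ell^2}{k_pd_\ell^2} \tag{5}
$$

equal $2^{-\ell}$ for $\ell<p$, and $w_p=1$. Write $w_{\ge\ell}=\sum_{i\ge\ell}w_i\in[1,3]$ and $\lambda_\ell=w_{\ge\ell+1}/w_{\ge\ell}$.

The *sites* are $1,\dots,\nu$, where $\nu$ is a multiple of $Q^p$ chosen in Section B.5. Let $\mathcal I_\ell$ be the partition of the sites into consecutive intervals of length $Q^\ell$. Below, an *interval* means a member of some $\mathcal I_\ell$.

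Finally, put $[z]_c=\max\{-c,\min\{z,c\}\}$ and $\psi(z)=\min\{1,\max\{z,0\}\}$.

### B.2 A Chain with Many Scales

We first define a function $\Phi$ of real variables $y_{\ell,j}$, one for each level and site.

**Variables at one site.** Omit the index $j$. Starting from $\hat y_p=y_p$, define for $\ell=p,\dots,1$

$$
z_\ell=\hat y_\ell-y_{\ell-1}/B,\qquad\hat y_{\ell-1}=y_{\ell-1}+B\lambda_{\ell-1}[z_\ell]_{\theta_\ell}.
$$

Then $|\hat y_\ell-y_\ell|\le2^{-7}Q^{-\ell/2}$. Moreover,

$$
|z_i|\le\theta_i\ \text{ for all }i>\ell\quad\Longrightarrow\quad d_\ell\hat y_\ell=\frac1{w_{\ge\ell}}\sum_{i\ge\ell}w_id_iy_i. \tag{6}
$$

Define

$$
v_0=[\hat y_0]_6,\qquad v_\ell=\psi(7-|y_{\ell-1}|)\,\big[z_\ell-[z_\ell]_{\theta_\ell}\big]_6\quad(\ell\ge1).
$$

For $\ell\ge1$, the variable $v_\ell$ detects disagreement between consecutive levels. Define $\bar v_\ell$ by the same formulas with $\hat y_\ell$ replaced by $y_\ell$, so that it depends only on $y_{\ell-1}$ and $y_\ell$.

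For $I\in\mathcal I_\ell$, write $v_I=(v_{\ell,j})_{j\in I}$, and similarly $\bar v_I$. Then

$$
\|v_I-\bar v_I\|\le2^{-7}. \tag{7}
$$

**A direction of progress.** Put $\alpha_I=\psi(\|\bar v_I\|-3)$ and $\kappa_I=\psi(5-\|\bar v_I\|)$. Initialize a vector $x\in[0,1]^\nu$ by

$$
x_j=\max_{I\text{ ends at }j-1}\alpha_I\ \cdot\min_{I\text{ starts at }j}\kappa_I,
$$

where the maximum is taken to be $1$ for $j=1$. Let $I^\circ=I\setminus\{\min I\}$. For $\ell=1,\dots,p$ in turn, and each $I\in\mathcal I_\ell$, do the following:

- let $e_I$ be the Euclidean projection of $x_{I^\circ}$ onto the unit ball;
- replace $x_{I^\circ}$ by $\kappa_Ie_I$.

Call the final vector $e(y)$. Entries only decrease during this procedure.

For $j\in I^\circ$, every interval starting at $j$ or ending at $j-1$ is a proper subinterval of $I$. Hence

$$
\text{for }I\in\mathcal I_\ell,\quad e_I\text{ depends only on }y_{i,j}\text{ with }i<\ell\text{ and }j\in I. \tag{8}
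$$

**The function.** Let $v_I^+$ and $v_I^-$ be the positive and negative parts of $v_I$. Put

$$
g_I^\pm=\psi(\|v_I^\pm\|-1),\qquad o_1=1,\qquad o_j=\max_{I\text{ ends at }j-1}(g_I^++g_I^-)\quad(j>1).
$$

Define

$$
\Phi=d_0\sum_jo_jv_{0,j}+6\sum_{\ell=0}^pd_\ell\sum_{I\in\mathcal I_\ell}(g_I^+-g_I^-)+\sum_{\ell=1}^pd_\ell\sum_{I\in\mathcal I_\ell}\big[v_{\ell,\min I}+\langle e_I,(v_I)_{I^\circ}\rangle\big]_8. \tag{9}
$$

**Lemma B.1.** The function $\Phi$ is Lipschitz, and the following hold.

(a) $|\Phi|\le40\nu d_0$, and each partial derivative is bounded by a constant depending only on $p$.

(b) $\|e(y)-e(y')\|\le24\sum_\ell\|y_\ell-y'_\ell\|$, where $y_\ell=(y_{\ell,j})_j$.

(c) If $\|\bar v_I\|<4$ for every interval containing $\nu$, then $\|e(y)\|\ge1$.

(d) For almost every $y$ and every $j$, we have $\partial\Phi/\partial y_{p,j}\ge e_j(y)/3$.

*Proof.* (a) The first sum in (9) contributes at most $12\nu d_0$ in absolute value. The other two contribute at most $14\sum_\ell d_\ell\nu Q^{-\ell}\le28\nu d_0$. Each variable enters a number of terms bounded in terms of $p$. Each term is built from bounded Lipschitz factors whose constants depend only on $p$.

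(b) Let $a_\ell=\|\bar v_\ell(y)-\bar v_\ell(y')\|$. The variable $\bar v_\ell$ is $1$-Lipschitz in $y_\ell$ and $7$-Lipschitz in $y_{\ell-1}$. Thus $\sum_\ell a_\ell\le8\sum_\ell\|y_\ell-y_\ell'\|$.

Each interval has one start and one end, so the two initial vectors $x$ differ by at most $2\sum_\ell a_\ell$. Projections are nonexpansive, so round $\ell$ increases their distance by at most $a_\ell$. The final distance is at most $3\sum_\ell a_\ell$.

(c) Let $j$ be the first site that lies in no interval with $\|\bar v_I\|\ge4$. If $j>1$, such an interval contains $j-1$ and therefore ends there. All intervals containing $j$ have $\kappa_I=1$. So initially $x_j=1$.

This entry is unchanged while $j$ is the first site of its interval. In every later round, the interval $I$ containing $j$ ends with $\|x_{I^\circ}\|=1$.

(d) First hold the vectors $e_I$ fixed. Then (9) is nondecreasing in every $v_{\ell,j}$. Indeed, let $I\in\mathcal I_\ell$ contain $j$. Increasing $v_{\ell,j}$ increases $g_I^+$ by some $t_+\ge0$ and decreases $g_I^-$ by some $t_-\ge0$. The second sum gains $6d_\ell(t_++t_-)$. The change in $o_{\max I+1}$ costs at most $6d_0(t_++t_-)$. All remaining dependence on $v_{\ell,j}$ is nondecreasing.

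Increasing $y_{p,j}$ leaves every $e_I$ fixed, by (8), and decreases no $v_{\ell,j}$. This proves (d) when $e_j=0$.

Suppose $e_j>0$. Every interval containing $j$ then has $\|\bar v_I\|<5$. By induction on $\ell$, we get $|y_{\ell,j}|<6$, so all factors $\psi(7-|y_{\ell,j}|)$ equal one. By (7), these intervals have $\|v_I\|<5.01$. Their clips at $6$ and $8$ are therefore inactive.

If $j>1$, some interval $I$ ending at $j-1$ has $\|\bar v_I\|>3$. Hence $\|v_I\|>2\sqrt2$, which gives $o_j\ge1$.

Outside a null set, $|z_i|\ne\theta_i$ for all $i\ge1$ at site $j$. Let $\ell$ be the largest level with $|z_\ell|>\theta_\ell$, or zero if there is none. By (6),

$$
\frac{\partial v_{\ell,j}}{\partial y_{p,j}}=\frac1{d_\ell w_{\ge\ell}}\ge\frac1{3d_\ell}.
$$

If $\ell=0$, the first sum in (9) contains $v_{0,j}$ with coefficient at least $d_0$. If $\ell\ge1$, the third sum contains $v_{\ell,j}$ with coefficient $d_\ell$ or $d_\ell(e_I)_j$. In each case the coefficient is at least $d_\ell e_j$. The remaining contributions are together nonnegative, as shown above. ∎

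### B.3 Embedding into Matrices

Take $n=r\nu$, and let site $j$ own the $j$th $r\times r$ submatrix of $W$. Let $X_{0,j},\dots,X_{p,j}$ be its consecutive diagonal blocks, of sizes $k_0,\dots,k_p$. Put $A_\ell=(s_\ell/d_\ell)I_{k_\ell}$.

For $\ell<p$, consider the function $x\mapsto k_\ell^{-1}\sum_i[x_i]_{10}$ on $\mathbb R^{k_\ell}$. For $\ell=p$, use the same average, but clip only the $\lfloor k_p/4\rfloor$ largest and the $\lfloor k_p/4\rfloor$ smallest coordinates. Convolve these functions with a product of copies of one smooth even probability density supported in $[-1,1]$.

The resulting functions $\phi_\ell$ are smooth and symmetric, and satisfy:

- $0\le\partial_i\phi_\ell\le1/k_\ell$, with $\partial_i\phi_\ell=1/k_\ell$ when $|x_i|\le8$;
- $\sum_i\partial_i\phi_p\ge1/2$;
- for $\ell<p$, $\phi_\ell(x)=k_\ell^{-1}\sum_i\chi(x_i)$, where $\chi$ is odd, nondecreasing, bounded by $10$, and equal to the identity on $[-9,9]$.

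The last formula also holds for $\phi_p$ if all but $\lfloor k_p/4\rfloor$ coordinates lie in $[-8,8]$.

Define

$$
y_{\ell,j}(W)=\phi_\ell\Big(\text{eigenvalues of }\frac{X_{\ell,j}+X_{\ell,j}^\top}{2s_\ell}\Big).
$$

We use the following result of Lewis (1996). If $\phi$ is symmetric and $C^1$, then $\phi$ of the eigenvalues is a $C^1$ function of a symmetric matrix. Its gradient at $U\operatorname{diag}(x)U^\top$, with $U$ orthogonal, is $U\operatorname{diag}(\nabla\phi(x))U^\top$.

It follows that $\|\nabla y_{\ell,j}\|_F\le1/(s_\ell\sqrt{k_\ell})$. All blocks of level $\ell$ occupy the same $k_\ell$ rows, so

$$
\|y_\ell(V)-y_\ell(W)\|\le\|V-W\|_2/s_\ell. \tag{10}
$$

Let $\widetilde\Phi$ be the convolution of $\Phi$ with a smooth probability density supported in the Euclidean ball of radius $\gamma=b_0/k_p=2^{-14-22p}$. Set

$$
\Psi(W)=\widetilde\Phi(y(W)).
$$

### B.4 Subspaces Preserved by the Gradient

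A *state* consists of orthogonal projections $P_{i,j}$ and integers

$$
\nu>F_0\ge F_1\ge\dots\ge F_p\ge0,\qquad Q^\ell\mid F_\ell.
$$

Sites $j>F_0$ are *unseen*. The *depth* of any other site $j$ is the largest $\ell$ with $j\le F_\ell$. At a site of depth $\ell<p$, the blocks of levels $i\ge\ell$ are *locked*, and we require $\operatorname{rank}P_{i,j}\le2b_\ell$ for these blocks.

Let $\mathcal S$ be the linear space of matrices that vanish on unseen sites and whose locked blocks have the form

$$
X_{i,j}=a_jA_i+P_{i,j}Z_{i,j}P_{i,j}. \tag{11}
$$

Here the matrices $Z_{i,j}$ are arbitrary, but the scalar $a_j$ is common to all locked blocks of site $j$. The space $\mathcal S$ is a direct sum over sites.

**Lemma B.2.** Let $W\in\mathcal S$.

(a) The gradient $\nabla\Psi(W)$ is the sum of an element of $\mathcal S$ and a matrix supported on site $F_0+1$. The latter has diagonal blocks $aA_0,\dots,aA_p$ for some scalar $a$, and squared Frobenius norm at most $16/r$.

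(b) There is a matrix $E$ with $\|E\|_2=1$ such that $\langle\nabla\Psi(V),E\rangle\ge1/12$ whenever $\|V-W\|_2\le1/200$.

*Proof.* In Steps 1–3, $y$ ranges over the ball of radius $\gamma$ about $y(W)$. Fix a site of depth $\ell<p$, and write $a=a_j$. We treat an unseen site in the same way, with $\ell=0$, $a=0$ and zero projections.

**Step 1: The locked levels agree.** Put $\tau_i=41b_\ell/k_i$. For $i\ge\ell$, all but at most $2b_\ell$ of the eigenvalues defining $y_i(W)$ equal $a/d_i$. Hence

$$
|y_i-\chi(a/d_i)|\le\tau_i,
$$

provided that $i<p$ or $|a|\le8$. For $i=p$ at a seen site, we used $2b_\ell\le\lfloor k_p/4\rfloor$.

The sequence $d_i\tau_i$ is nonincreasing, and $\tau_\ell<0.01$. For $i>\ell$,

$$
\tau_i+\tau_{i-1}/B\le2\tau_{i-1}/B\le82\cdot2^{-6(i-1)-25}<\theta_i. \tag{12}
$$

Suppose $|a|\le8d_{i_0}$ for some $i_0\ge\ell$. Downward induction using (6) and (12) shows that $|\hat y_i-a/d_i|\le\tau_i$ for $i\ge i_0$. It also shows that $|z_i|<\theta_i$ and $|y_i-y_{i-1}/B|<\theta_i$ for $i>i_0$.

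Now let $i>\ell$. If $|a|\le8d_{i-1}$, the preceding statement gives $v_i=\bar v_i=0$. Otherwise $|y_{i-1}|>7$, which gives the same conclusion.

An interval in $\mathcal I_i$ that is not contained in $\{1,\dots,F_i\}$ is disjoint from that set. Therefore

$$
v_I=\bar v_I=0\quad\text{whenever }i\ge1,\ I\in\mathcal I_i,\ \max I>F_i. \tag{13}
$$

At unseen sites we also have $|v_0|,|\bar v_0|<1$.

**Step 2: The locked gradient blocks.** By (13), the terms of (9) belonging to intervals of level greater than $\ell$ that contain this site vanish. By (8), the other vectors $e_I$ do not involve its locked levels. Thus $\Phi$ depends on $(y_i)_{i\ge\ell}$ at this site only through $\hat y_\ell$.

Suppose first that $|a|>8d_\ell$. Then $|\hat y_\ell|>7.9$, with constant sign. If $\ell=0$, the variable $v_0$ is constant. If $\ell\ge1$, then $|y_{\ell-1}|\le11$, so $|z_\ell|>7$ and both clips involving $z_\ell$ are saturated. In either case, $\Phi$ does not depend on the locked levels. Their gradient blocks are zero.

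Suppose instead that $|a|\le8d_\ell$. Then (6) holds throughout the ball. Averaging the derivatives of $\Phi$ gives

$$
\frac{\partial\widetilde\Phi}{\partial y_i}(y(W))=\mu w_id_i\qquad(i\ge\ell)
$$

for one scalar $\mu$. Choose an eigenbasis adapted to the range and kernel of $P_{i,j}$. By Lewis's formula, the gradient of $y_i$ is $I/(k_is_i)$ plus a matrix of the form $P_{i,j}ZP_{i,j}$. By (5),

$$
\frac{\mu w_id_i}{k_is_i}I=\frac\mu{k_p}A_i.
$$

So the locked gradient blocks have the form (11).

**Step 3: Unseen sites.** An unseen site $j$ enters (9) only through $d_0o_jv_{0,j}$. If $j>F_0+1$, then $o_j=0$ by Step 1. If $j=F_0+1$, Step 2 applies with $0\le\mu\le2/w_{\ge0}$. Since $\sum_i\|A_i\|_F^2=k_pw_{\ge0}$, the squared norm of the gradient at that site is at most $4/k_p\le16/r$. This proves (a).

**Step 4: Nonstationarity.** Put $e=e(y(W))$. Site $\nu$ is unseen, so Step 1 and Lemma B.1(c) give $\|e\|\ge1$. Let $E$ have block $(e_j/\|e\|)I$ at level $p$ of site $j$, and be zero elsewhere. Then $\|E\|_2=1$.

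Let $\|V-W\|_2\le1/200$, and let $y'$ be within $\gamma$ of $y(V)$. By (10), $\sum_\ell1/s_\ell\le3$ and $(p+1)\gamma\le1/200$, we have

$$
\sum_\ell\|y'_\ell-y_\ell(W)\|\le4/200.
$$

Lemma B.1(b) gives $\|e(y')-e\|\le1/2$. Hence $\langle e/\|e\|,e(y')\rangle\ge1/2$.

The gradient of $y_{p,j}$ with respect to its block has trace at least $1/2$. All entries of $e$ and $e(y')$ are nonnegative. Averaging Lemma B.1(d) over $y'$ therefore yields

$$
\langle\nabla\Psi(V),E\rangle\ge\tfrac12\cdot\tfrac13\cdot\tfrac12=\tfrac1{12}.\qquad∎
$$

### B.5 Completing the Proof

**Step 1: The instance.** Define

$$
f(W)=-4800\,\epsilon\delta\,\Psi\big(W/(200\delta)\big),
$$

so that $\nabla f(W)=-24\epsilon\,\nabla\Psi(W/(200\delta))$. Let $\nu$ be the largest multiple of $Q^p$ with $384000\,\nu\le SB^p$. For small $\epsilon$, we have $\nu\ge SB^p/768000$.

Lemma B.1(a) gives $f(0)-\inf f\le\Delta$. It also gives $\|\nabla f\|_F^2\le C_r\epsilon^2S=C_r\epsilon\Delta/\delta$, where $C_r$ depends only on $r$. This is at most $L^2/2$ for small $\epsilon$.

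By Lemma B.2(b), every convex combination of gradients of $f$ within spectral distance $\delta$ of a point of $\mathcal S$ has nuclear norm at least $2\epsilon$. So no point of $\mathcal S$ is stationary, for any state.

**Step 2: The oracle.** Put $\pi=18432/T_*$, which is at most one for small $\epsilon$. At each query, draw an independent $\xi\sim\mathrm{Bernoulli}(\pi)$. Consider the last site on which $\nabla f(W)$ is nonzero, if there is one. If the gradient on that site has squared Frobenius norm at most $\pi L^2/2$, multiply it by $\xi/\pi$. Return all other entries unchanged.

This oracle is unbiased, and its second moment is at most $\|\nabla f(W)\|_F^2+L^2/2\le L^2$. Thus Assumption 3.1 holds.

**Step 3: Tracking a method.** Start with all $F_\ell=0$ and all projections zero. We maintain $\mathcal L\subseteq\mathcal S$ for as long as $F_0<\nu$.

At a query, Lemma B.2(a) shows that the only possible new component lies on site $F_0+1$. Its squared norm is at most $576\epsilon^2\cdot16/r=\pi L^2/2$, so the oracle removes it unless $\xi=1$. Whenever $\xi=1$, increase $F_0$ by one. The answer then lies in the updated $\mathcal S$.

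A correction is supported on seen sites. At the $k$th correction, do the following.

1. If $\lceil b_\ell\rceil$ divides $k$ for some $\ell<p$, take the largest such $\ell$. Round $F_0$ up to a multiple of $Q^{\ell+1}$, and set $F_1,\dots,F_{\ell+1}$ equal to it.
2. For every block that is still locked, add the column and row spaces of that block of the correction to the range of its projection.

These operations only enlarge $\mathcal S$, and afterwards it contains the correction. Each projection gains at most two in rank.

Among any $\lceil b_\ell\rceil$ consecutive corrections, one raises the depth of all seen sites above $\ell$. A site of depth $\ell<p$ has therefore received at most $\lceil b_\ell\rceil-1<b_\ell$ corrections since it was first seen. The rank requirement of a state is preserved.

**Step 4: Counting.** After $N$ queries and $K$ corrections,

$$
F_0\le\sum_{t<N}\xi_t+\sum_{\ell<p}\frac K{b_\ell}Q^{\ell+1}\le\sum_{t<N}\xi_t+\frac{2^{29}KB^{2p}}r.
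$$

Recall that $J/(2B)\le B^p\le J$ and $\nu\ge SB^p/768000$. For a small universal $c$, the bound $K\le crS/J$ makes the last term at most $\nu/2$. The bound $N\le cJST_*$ gives $\pi N\le\nu/8$.

By Markov's inequality, $\sum_t\xi_t<\nu/2$ with probability at least $3/4$. On this event $F_0<\nu$ throughout. The output then lies in $\mathcal S$ and is not stationary.

If $J=1$, then $p=0$ and the sum over $\ell$ is empty, so $K$ may be arbitrary. ∎
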